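# Analytical Learning and Inherently Ambiguous Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Laird and Gamble proved that the terms of an unambiguous context-free grammar with typed variables form a lattice under subsumption, and they built their learning algorithm AL-1 on this fact. We ask how far the hypothesis of unambiguity can be relaxed, for grammars in which every non-terminal has variables.

We show that one such grammar has the lattice property although *every* context-free grammar for its ground language is exponentially ambiguous. The grammar is built from a register machine and one integer parameter, whose existence follows from the undecidability of the halting problem. Unifiability in this grammar is undecidable. Nevertheless AL-1 extends to it, and to every grammar of this kind with the lattice property, and runs in polynomial time.

We also prove a limit. The lattice property forces the characteristic series of the ground language to be algebraic over the integers. Consequently a familiar language of ambiguity two has no grammar of this kind with the lattice property.

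## Introduction

An analytical learner takes one successful computation and returns the most general rule that the same steps justify. For this rule to be well defined, the terms of the programming language should have most general unifiers. First-order terms have them and form a lattice [16], and Walther [19] identified the sort hierarchies that preserve them. Laird and Gamble [11] treated strings generated by a context-free grammar with typed variables. For unambiguous grammars they obtained a lattice (their Theorem 27) and a learning algorithm, AL-1, whose output is most general (their Theorem 39).

They also found that the theory fails for elementary formal systems, and they attributed the failure to the ambiguity of the grammar. Ambiguity alone cannot be the whole explanation. The grammar

$$A \to aA \mid Aa \mid \#$$

has many parses for $a^i\#a^j$, yet the terms $ax$ and $ya$ have the greatest common instance $aza$, and indeed all its terms form a lattice. Here, however, the ambiguity is superficial, since the same language has an unambiguous grammar.

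The substantial question concerns languages. Is there a language with a lattice of terms but no unambiguous grammar at all? Could every context-free language have one? We answer these questions for grammars in which every non-terminal has variables, and we call such a grammar a *lattice grammar* if the terms of each type form a lattice.

- *Extent:* Some lattice grammar generates a language for which every context-free grammar is exponentially ambiguous. Unifiability in this lattice grammar is undecidable (Theorem 23, our main result).
- *Learning:* AL-1 extends to all lattice grammars and runs in polynomial time (Theorem 8). The example supplies a unifier, and that suffices to find a most general one.
- *Limits:* The language $\{a^ib^jc^k \mid i=j \text{ or } j=k\}$, which needs only two parses per word, has no lattice grammar (Theorem 11).

Thus the degree of inherent ambiguity does not determine whether the theory applies to a language. To our knowledge, no inherently ambiguous language was previously known to have a lattice grammar.

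Inherent ambiguity is usually proved by pumping and semilinear sets [5, 14], by generating functions [4, 10], or by counting parses modulo two [12]. Languages of exponential inherent ambiguity are known (see [20]), and so are inherently ambiguous languages with unambiguous complements [8]. The difficulty here is to obtain ambiguity while every two terms still intersect in a single term or not at all. This requirement forces the generating function to be algebraic, so a transcendence argument is unavailable. We show instead that a grammar of subexponential ambiguity would yield a checkable proof that a certain machine runs forever. Such proofs cannot always exist. The closest earlier use of this theme is by Schmidt and Szymanski [17], who used halting computations to show that unambiguous grammars may have to be very large.

We begin with definitions and a criterion for the lattice property. The extension of AL-1 and the limit come next. The last two sections before the conclusions construct the main example and prove its ambiguity.

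## General Grammars

**Notation.** The empty string is $\epsilon$, and $|w|$ is the length of $w$. The characteristic function of a set $L$ is $\chi_L$. A grammar is *exponentially ambiguous* if there is an $\eta>0$ such that, for all large $\ell$, some word of length at most $\ell$ has at least $2^{\eta\ell}$ parse trees. ∎

**Definition 1** A *general grammar* is a context-free grammar with no empty productions and no cycles $A\to^+A$, in which every non-terminal generates some word. Its non-terminals are called *types* and its terminals *constants*. Each type $A$ has its own infinite set of *variables*, any of which may be derived from $A$ in one step. The strings of constants and variables derivable from $A$ are the *terms* $\mathcal L(A)$. Those without variables form the *ground language* $L(A)$. ∎

Laird and Gamble also allow "special" types, which have no variables. A general grammar can be put in their format, apart from unambiguity, by giving each production its own special type. Unrestricted special types would make our question trivial: any context-free language can be hidden beneath a start symbol that alone has variables, and the terms then form a flat lattice.

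The word "production" will never refer to the derivation of a variable. If the right side of a production $p$ has $k$ occurrences of types, then $p(s_1,\dots,s_k)$, or $p(\vec s)$, is the result of replacing them by terms of those types. A term of $\mathcal L(A)$ is either a variable of type $A$ or has the form $p(\vec s)$ for a production $p$ of $A$. Since there are no cycles, we can give the types *ranks* $1,\dots,R$ so that $B$ has lower rank than $A$ whenever $A\to B$ is a production.

**Definition 2** A *substitution* maps each variable of type $A$ to a term of $\mathcal L(A)$, and acts on strings symbol by symbol. We write $\tau\sqsupseteq\tau'$, and call $\tau'$ an *instance* of $\tau$, if $\theta(\tau)=\tau'$ for some substitution $\theta$. Two terms are *variants* if each is an instance of the other. A *lattice grammar* is a general grammar in which each $\mathcal L(A)$, taken modulo variants and with a least element $\perp$ adjoined, is a lattice under $\sqsupseteq$. ∎

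Substitutions never shorten a string. Each $\mathcal L(A)$ is closed under substitution, and also under replacing a single occurrence of a variable by another variable of the same type.

**Example 3** [EFS] The terms of an elementary formal system are generated by $A\to AA\mid a\mid b$. The terms $ax$ and $ya$ have the common instances $aa$ and $aza$, and no common instance subsumes both. This is not a lattice grammar. ∎

## The Subsumption Lattice of an Ambiguous Grammar

This section reduces the lattice property to conditions on single productions and on pairs of productions. Call $p$ *injective* if $p(\vec s)=p(\vec t)$ implies $\vec s=\vec t$.

**Lemma 4** Every production of a lattice grammar is injective.

PROOF: Suppose that $p(\vec s)=p(\vec t)$, and let $i$ be the first index with $s_i\ne t_i$. By symmetry assume that $t_i=s_iz$ with $z\neq\epsilon$. After applying a substitution, we may assume that all these strings are ground. Cut the right side of $p$ just after its $i$'th type. The two halves become $u$ and $zv$ under $\vec s$, and $uz$ and $v$ under $\vec t$, for some $u$ and $v$. The terms

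$$p(s_1,\dots,s_i,x_{i+1},\dots,x_k)\quad\text{and}\quad p(x_1,\dots,x_i,t_{i+1},\dots,t_k),$$

where the $x_j$ are distinct variables, have both $uv$ and $uzv$ as common instances. Their meet begins with $u$, ends with $v$, and has length at most $|uv|$. It is therefore ground, and it cannot have two different instances. ∎

An *equation of type $A$* is a pair $s\doteq t$ of terms of $\mathcal L(A)$, and a *system* is a finite set of equations. A *unifier* is a substitution that makes the two sides of each equation identical as strings. A unifier $\mu$ is *most general* (an *mgu*) if every unifier agrees, on the variables of the system, with $\rho\circ\mu$ for some $\rho$.

The next proof adapts Kirchner's mutation technique [9]. A related local criterion for common multiples in monoids is due to Dehornoy [3].

**Theorem 5** For a general grammar the following are equivalent.

1. It is a lattice grammar.
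2. Every production is injective. Moreover, for distinct productions $p,p'$ of one type and distinct variables $\vec x,\vec y$, the terms $p(\vec x)$ and $p'(\vec y)$ have either no common instance or a greatest one.
3. Every system that has a unifier has an mgu.

PROOF: (1) implies (2) by Lemma 4.

Assume (2), and take a unifiable system with variable set $V$. We transform a pair $(\mathcal E,\mu)$, initially the given system and the identity substitution. The set

$$\{(\rho\circ\mu)|_V \mid \rho \text{ unifies } \mathcal E\}$$

will remain unchanged, so $\mu$ is an mgu once $\mathcal E$ is empty. Remove an equation $s\doteq t$, of type $A$, and proceed by cases.

- One side, say $s$, is a variable of type $A$. If $t=s$, do nothing more. Otherwise $s$ does not occur in $t$, since a unifier gives the two sides equal length. Substitute $t$ for $s$ in $\mathcal E$ and in the values of $\mu$.
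- $s=p(\vec s)$ and $t=p(\vec t)$. Add the equations $s_i\doteq t_i$.
- $s=p(\vec s)$ and $t=p'(\vec t)$ with $p\ne p'$. Let $p(\vec u)=p'(\vec v)$ be the greatest common instance given by (2), written with fresh variables. Add the equations $s_i\doteq u_i$ and $t_j\doteq v_j$.

The first case is ordinary variable elimination. In the other two, the new equations imply the old one. Conversely, by injectivity, a unifier of the old system extends to a unifier of the new one.

For termination, fix a unifier $\rho$ and extend it to the fresh variables as they appear. Weigh an equation $s\doteq t$ of type $A$ by the pair $(|\rho(s)|,\operatorname{rank}A)$, ordered lexicographically. The first case removes an equation and leaves the other weights unchanged. The other cases replace an equation by finitely many lighter ones. The multiset of weights therefore decreases, and (3) follows.

Assume (3). Two terms with a common instance have a greatest one, obtained by renaming them apart and applying an mgu. Up to variants a term has only finitely many generalizations, and a variable of type $A$ subsumes all of $\mathcal L(A)$. So two terms also have a join, namely the meet of their common generalizations. ∎

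An unambiguous general grammar satisfies (2), because its productions are injective and distinct productions of a type have no common instance.

**Example 6** [PAD] In the grammar $A\to aA\mid Aa\mid\#$ of the introduction, only the first two productions have a common instance, and the greatest is $aza$. So this is a lattice grammar. ∎

## The AL-1 Algorithm

The procedure in the last proof may run forever on a system that has no unifier. A learner is better placed, because its example provides a unifier. We now show how to climb from that unifier to a most general one. Linking positions across equations, as we do below, is a standard device for word equations [15].

Let $\theta$ unify a system $\mathcal E$ with variable set $V$. A *cell* is a position in one of the strings $\theta(x)$, for $x\in V$. Two cells are *linked* if they supply the same position on the two sides of some equation. Links generate an equivalence relation, and all the cells of a class hold the same symbol. We use two operations.

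- To *split* $\theta$, give each class that holds a variable its own fresh variable of the same type. A variable is never opposite a constant of $\mathcal E$, so the result is a unifier. It has $\theta$ as an instance.
- To *fold* $\theta$, choose a class and a production $p$ of some type $B$, and let $\ell$ be the length of its right side. Replace the $\ell$ cells starting at each cell of the class by one and the same fresh variable of type $B$. The fold *succeeds* if these segments exist and are disjoint, each is the right side of $p$ with every type replaced by a variable of that type, and the result is a substitution that unifies $\mathcal E$.

> **Algorithm 1 (Climb)**
>
> **Input:** A lattice grammar, a system $\mathcal E$, and a unifier $\theta$ of $\mathcal E$.
>
> **Output:** An mgu of $\mathcal E$.
>
> **Procedure:**
> 1. Split $\theta$.
> 2. If some fold succeeds, replace $\theta$ by its result and go to step 1.
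> 3. Output $\theta$.

Figure 1: The *Climb* algorithm.

**Theorem 7** For a lattice grammar, *Climb* outputs an mgu in time polynomial in the size of its input.

PROOF: Give a cell weight $2R+1$ if it holds a constant, and weight $2R+1-r$ if it holds a variable whose type has rank $r$. Splitting preserves the total weight, and a successful fold lowers it. So there are polynomially many rounds. Each round tries polynomially many folds, and each trial requires only string comparison and context-free parsing.

Let $\theta$ be the output. By Theorem 5 there is an mgu $\mu$, and we may assume that it has been split. Write $\theta=\rho\circ\mu$ on $V$.

Suppose that $z$ occurs in $\mu(V)$ and that $\rho(z)$ is not a variable of the type of $z$. Choose a lowest production in a parse of $\rho(z)$, and let its segment begin at position $k$ of $\rho(z)$. The occurrences of $z$ form one class of $\mu$. The two sides of each equation already agree under $\mu$, so the $k$'th cells of the images of these occurrences form one class of $\theta$. Folding at this class gives $\rho'\circ\mu$, where $\rho'$ is obtained by replacing that segment of $\rho(z)$ by a variable. The fold succeeds, which is a contradiction.

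Hence $\rho$ maps each variable of $\mu(V)$ to a variable of the same type. Then $\theta$ and $\mu$ have the same cells and classes. Both are split, so they differ only by a renaming. ∎

Now consider a ground computation $\tau_1\Rightarrow\dots\Rightarrow\tau_{m+1}$. Step $i$ applies a rule $\langle\alpha_i,\beta_i\rangle$ at a node of some parse tree of $\tau_i$, and different steps may use unrelated parses. Keep the productions on the branch above that node, and put distinct fresh variables at the types off the branch, as the procedure *Stretch* of [11] does. This gives a context $C_i[\;]$.

The computation is presented by these rules and contexts, together with substitutions $\theta_i$ taking the pair $(C_i[\alpha_i],C_i[\beta_i])$ to $(\tau_i,\tau_{i+1})$. A sequence of terms $\zeta_1,\dots,\zeta_{m+1}$ *follows* the computation if each $(\zeta_i,\zeta_{i+1})$ is an instance of that same pair.

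**Theorem 8** In a lattice grammar, among the sequences that follow a given computation there is one of which all the others are instances. This sequence, and hence the learned rule $\langle\zeta_1,\zeta_{m+1}\rangle$, can be found in polynomial time.

PROOF: Rename the variables of different steps apart. The sequences that follow the computation are exactly those given by unifiers of the system

$$C_i[\beta_i]\doteq C_{i+1}[\alpha_{i+1}]\qquad(1\le i<m).$$

The union of the $\theta_i$ is a unifier, so Theorem 7 applies. ∎

**Example 9** [PAD] The rule $\langle ax,xa\rangle$, applied twice at the root, gives $aa\#\Rightarrow a\#a\Rightarrow\#aa$. The system is $x_1a\doteq ax_2$, with the unifier $x_1:=a\#$, $x_2:=\#a$. One fold replaces $\#$ by a variable $z$, and no further fold succeeds. The learned rule is $\langle aaz,zaa\rangle$. ∎

## A Counterexample: A Language of Ambiguity Two

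The preceding results do not reach every context-free language. The obstruction comes from inclusion and exclusion, in the manner of Cartier and Foata [2]. When productions have integer weights, the weight of a parse tree is the product of the weights of its productions.

**Theorem 10** Let $A$ be a type of a lattice grammar. Then $\chi_{L(A)}$ is algebraic over the integers. That is, there is a grammar with integer weights, and with no empty productions or cycles, in which the weights of the parse trees of each word $w$ sum to $\chi_{L(A)}(w)$.

PROOF: For each non-empty set $I$ of productions of $A$ having a common instance, let $t_I$ be their greatest common instance. Giving each variable occurrence in $t_I$ its own name produces another common instance, which $t_I$ must subsume. So $t_I$ has no repeated variable.

By Lemma 4 and induction on a parse of $t_I$, different ground values for its variables give different instances. Regard characteristic functions as power series in non-commuting letters. The ground instances of $t_I$ then have the series $t_I[\chi]$, obtained by writing $\chi_{L(B)}$ for each variable of type $B$. Inclusion and exclusion gives

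$$\chi_{L(A)}=\sum_I(-1)^{|I|+1}\,t_I[\chi].$$

Read these equations, one for each type, as a weighted grammar. No $t_I$ is empty, and if $t_I$ is a single variable then its type has lower rank than $A$. By induction on length and rank, the equations determine all coefficients, so these are the total weights of the parse trees. ∎

**Theorem 11** The non-empty words $a^ib^jc^k$ with $i=j$ or $j=k$ do not form the ground language of any type in any lattice grammar.

PROOF: Otherwise, take the grammar of Theorem 10, combine equal productions, and keep those of odd weight. A word then has an odd number of parse trees exactly when it is in the language. Such a grammar is called a GF(2)-grammar, and a new start symbol adds the empty word. But Makarov [12] proved that $\{a^ib^jc^k\mid i=j\text{ or }j=k\}$ has no GF(2)-grammar. ∎

## A Lattice Grammar for a Register Machine

We turn to the main example. Hartmanis [7] expressed computations as the intersection of two context-free languages. We do so in a way that lets both languages be parts of a single type.

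**Definition 12** A *machine* has a finite set $Q$ of states, a permutation $s\mapsto s^+$ of $Q$, a function $\mathrm{out}:Q\to\mathbf N$, an initial state $s_0$, a halting state $h$ with $h^+=h$ and $\mathrm{out}(h)=0$, and a function $\mathrm{next}:Q-\{h\}\to Q$. Write $s^{(i)}$ for the result of applying the permutation $i$ times. For $s\ne h$, one *move* takes $(s,x)\in Q\times\mathbf N$ to

$$\Bigl(\mathrm{next}(s^{(x)}),\ \sum_{0\le i<x}\mathrm{out}(s^{(i)})\Bigr).$$

The machine *halts on $n$* if it reaches state $h$ from $(s_0,n)$. ∎

A fixed point of the permutation with output $k$ multiplies the register by $k$. A cycle of length $k$ with all outputs 1 preserves the register and branches on its residue modulo $k$. A cycle with outputs $0,\dots,0,1$ divides by its length.

Minsky [13, §14.2] showed that a single register with multiplication, division and divisibility tests for 2 and 3 can simulate any Turing machine. We may therefore fix a machine whose halting set is undecidable. We may also assume that $h$ can be reached from every state by applications of $^+$ and $\mathrm{next}$. To arrange this, delete the other states, and redirect jumps to them into a loop that doubles the register and halts if the result is odd.

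**Definition 13** For $n\in\mathbf N$, the general grammar $\mathcal G_n$ has the constants $a,b,d,e,\#,\diamond$ and $c_s$ (for $s\in Q$), the start symbol $S$, and the productions below. Here $s$ ranges over $Q$, and $i,j$ range over $\{1,2\}$.

$$
\begin{aligned}
P_s&\to a\,P_{s^+}\,a^{\mathrm{out}(s)}\ \mid\ b\,P_{\mathrm{next}(s)}\,c_s\qquad(s\ne h)\\
P_h&\to a\,P_h\ \mid\ b\,\#\\
E&\to aEa\ \mid\ bEc_s\ \mid\ \#\\
K&\to aK\ \mid\ Ka\ \mid\ bJ\ \mid\ P_s\\
J&\to aJ\ \mid\ Ja\ \mid\ Kc_s\ \mid\ E\\
W_1&\to dW_1e\ \mid\ a^nbE\\
W_2&\to dW_2e\ \mid\ P_{s_0}\\
W&\to dWe\ \mid\ K\ \mid\ W_1\ \mid\ W_2\\
T&\to W\diamond W_i\diamond W_j\,\diamond\ \mid\ W_i\diamond W\diamond W_j\,\diamond\ \mid\ W_i\diamond W_j\diamond W\,\diamond\\
S&\to T\ \mid\ TS
\end{aligned}
$$

We put $L_1=a^nb\,L(E)$ and $L_2=L(P_{s_0})$. ∎

A *centered string* is a string $u\zeta v$, where $u$ consists of letters $a$ and $b$, $v$ consists of letters $a$ and $c_s$, and $\zeta$ is $\#$ or a variable of type $K$, $J$, $E$ or $P_s$. Its *level* is the number of $c$'s in $v$ minus the number of $b$'s in $u$, increased by one if $\zeta$ is $\#$ or has type $J$ or $E$.

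**Lemma 14** $\mathcal L(K)$ is the set of centered strings of level 0, and $\mathcal L(J)$ is the set of those of level 1. In particular $L_1,L_2\subseteq L(K)$.

PROOF: By induction on derivations, $K$ and $P_s$ generate strings of level 0, while $J$ and $E$ generate strings of level 1.

For the converse we use induction on length. An initial or final $a$ can be removed at either level, so suppose that there is none. At level 0, a non-empty $u$ begins with $b$, and removing it gives level 1. If $u$ is empty, the level forces $v$ to be empty and $\zeta$ to have type $K$ or $P_s$. At level 1, a non-empty $v$ ends with some $c_s$, and removing it gives level 0. If $v$ is empty, the level forces $u$ to be empty and $\zeta$ to be $\#$ or of type $J$ or $E$. ∎

**Lemma 15** $L_1\cap L_2$ is non-empty if and only if the machine halts on $n$.

PROOF: The words of $L_2$ are

$$a^{x_1}b\,a^{x_2}b\cdots a^{x_m}b\ \#\ c_{t_{m-1}}a^{y_{m-1}}\cdots c_{t_1}a^{y_1},$$

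where there are states $s_0=q_1,\dots,q_m=h$ such that, for $i<m$, one move takes $(q_i,x_i)$ to $(q_{i+1},y_i)$, and $t_i=q_i^{(x_i)}$. Such a word is in $L_1$ exactly when $x_1=n$ and $x_{i+1}=y_i$ for all $i<m$. ∎

**Lemma 16** If the machine does not halt on $n$, then $\mathcal G_n$ is a lattice grammar.

PROOF: We verify condition (2) of Theorem 5. A production with at most one type on its right side is injective. For each of $P_s$, $E$, $W_1$ and $W_2$, instances of distinct productions differ in their first or last symbol.

For $K$, $J$ and $W$, the greatest common instances are listed below. A type in the last column stands for a variable of that type.

| Type | Productions | Greatest common instance |
|---|---|---|
| $K$ | $aK,\ Ka$ | $aKa$ |
| $K$ | $Ka,\ bJ$ | $bJa$ |
| $K$ | $aK,\ P_s$ | $aP_{s^+}a^{\mathrm{out}(s)}$ |
| $K$ | $bJ,\ P_s$ | $bP_{\mathrm{next}(s)}c_s$, or $b\#$ if $s=h$ |
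| $K$ | $Ka,\ P_s$ | $a^{i+1}P_{s^{(i+1)}}a^{\mathrm{out}(s^{(i)})}$ |
| $J$ | $aJ,\ Ja$ | $aJa$ |
| $J$ | $aJ,\ Kc_s$ | $aKc_s$ |
| $J$ | $aJ,\ E$ or $Ja,\ E$ | $aEa$ |
| $J$ | $Kc_s,\ E$ | $bEc_s$ |
| $W$ | $dWe,\ W_i$ | $dW_ie$ |
| $W$ | $K,\ W_1$ | $a^nbE$ |
| $W$ | $K,\ W_2$ | $P_{s_0}$ |

In the fifth row, $i\ge0$ is least such that $\mathrm{out}(s^{(i)})>0$. If there is no such $i$, there is no common instance.

To check the rows for $K$, note that by Lemma 14 the instances of $aK$, $Ka$ and $bJ$ are *all* the terms of $\mathcal L(K)$ that begin with $a$, end with $a$, and begin with $b$, respectively. The corresponding statement holds for $J$. Each of these rows therefore just describes the terms of some type that have prescribed end letters. In the fifth row, a term of $\mathcal L(P_s)$ ends with $a$ exactly when its derivation begins with at least $i+1$ productions that put an $a$ on the left. The rows for $W$ follow because terms of $\mathcal L(K)$ contain no $d$.

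The unlisted pairs are separated by their first or last symbols, with two exceptions.

- *$P_s$ and $P_t$, for $s\ne t$.* If a term of $\mathcal L(P_s)$ begins with exactly $j$ letters $a$, then its last symbol other than $a$ identifies $s^{(j)}$. Since $^+$ is a permutation, the term determines $s$.
- *$W_1$ and $W_2$.* A common instance would have a ground instance $d^kwe^k$ with $w\in L_1\cap L_2$, contrary to Lemma 15.

Terms of $\mathcal L(W)$ contain no $\diamond$. Hence the productions of $T$ are injective, and their common instances are formed separately in the three places. In each place the two sets of terms are either nested or disjoint. So if there is a common instance, the greatest one has a fresh variable of the smaller type in each place.

Finally, a term of $\mathcal L(T)$ is either a variable of type $T$, or contains no such variable and ends at its third $\diamond$. No such term is a proper prefix of another. Hence the production $TS$ is injective and has no instance in common with $T$. ∎

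## The Inherent Ambiguity of the Language

A *block* of *depth* $k$ is a word $d^kwe^k\diamond$ whose *content* $w$ lies in $L(K)$. Let $X_n\subseteq L(K)^3$ be the set of triples with at least two components in $L_1\cup L_2$. A word of $L(S)$ is then a non-empty sequence of groups of three blocks, of arbitrary depths, in which the contents of each group form a triple of $X_n$.

For $(w_1,w_2,w_3)\in L(K)^3$, put $\nu_i=\chi_{L_1}(w_i)+\chi_{L_2}(w_i)$ and

$$\Phi_n(w_1,w_2,w_3)=\nu_1\nu_2+\nu_1\nu_3+\nu_2\nu_3-2\nu_1\nu_2\nu_3.$$

If the machine does not halt on $n$, every $\nu_i$ is 0 or 1, and $\Phi_n=\chi_{X_n}$. If it halts, then $\Phi_n(w,w,w)=12-16<0$ for $w\in L_1\cap L_2$.

Thus a visibly non-negative expression for $\Phi_n$ proves that the machine runs forever. We show first that expressions of a certain kind can be checked. We then show that any grammar for $L(S)$ that is not exponentially ambiguous supplies one.

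### Balanced Grammars

**Definition 17** The *left separators* are $b$ and $d$. The *right separators* are $e$, $\diamond$ and the $c_s$. A word $u\#v$ is *balanced* if $u$ consists of $a$'s and left separators, $v$ consists of $a$'s and right separators, and the two contain equally many separators. A *balanced grammar* is a grammar in Chomsky normal form, without useless symbols, that generates only balanced words. For a grammar or non-terminal $H$, we write $\mathrm{tr}_H(w)$ for the number of parse trees of $w$. ∎

In a balanced grammar, all the words of a non-terminal $Z$ have the same *excess* $\delta(Z)$ of left over right separators. Whether a grammar is balanced is decidable: one tests inclusion in a regular language, and checks that excesses can be assigned consistently, with zero at the start symbol.

We use the following known fact. Given two context-free grammars and words $w_1,\dots,w_k$, it is decidable whether the grammars have equally many parse trees for every word of $w_1^*\cdots w_k^*$ [1, Corollary 5]. The dimension argument below is Schützenberger's [18], carried out over a field with a shift. Harju and Karhumäki [6] applied that argument over skew fields to multitape automata.

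**Lemma 18** Given balanced grammars $H_1,\dots,H_k$ and rationals $\lambda_1,\dots,\lambda_k$, it is decidable whether $\sum_t\lambda_t\,\mathrm{tr}_{H_t}$ is identically zero.

PROOF: Take the non-terminals of the grammars to be disjoint. Either all the words of a non-terminal contain $\#$ or none do. In the first case call it *central*. Choose $D\ge1$ bounding every $|\delta(Z)|$, and let $r=2D$.

Let $\mathbb F$ be the field of fractions of $\bigcup_m\mathbf Q[[y_0,z_0,\dots,y_m,z_m]]$, where the indeterminates commute. Let $\sigma$ be the endomorphism of $\mathbb F$ that raises every subscript by one.

The *skeleton* of a balanced word is the sequence $\pi=(f_1,g_1)\cdots(f_m,g_m)$ of its left and right separators, paired from the outside in. For a skeleton $\pi$, a central $Z$, and $0\le i,j\le m$, define

$$\phi_\pi(Z,i,j)=\sum \mathrm{tr}_Z\bigl(a^{k_i}f_{i+1}\cdots f_m a^{k_m}\,\#\,a^{l_m}g_m\cdots g_{j+1}a^{l_j}\bigr)\;y_i^{k_i}\cdots y_m^{k_m}\,z_j^{l_j}\cdots z_m^{l_m}.$$

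The sum is over all lengths of the runs of $a$'s. It is zero unless $j-i=\delta(Z)$. For $|\pi|\ge r$, let $v(\pi)$ be the vector of these series with $i,j\le r$.

We claim that, for each pair $\gamma$ of separators,

$$v(\gamma\pi)=M\,\sigma(v(\pi)),$$

where the matrix $M$ over $\mathbb F$ depends only on the first $r$ pairs of $\gamma\pi$. The entries with $i,j\ge1$ satisfy

$$\phi_{\gamma\pi}(Z,i,j)=\sigma\bigl(\phi_\pi(Z,i-1,j-1)\bigr).$$

Call an entry a *border* entry if $\min(i,j)=0$ and $j-i=\delta(Z)$. All remaining entries are zero.

A border entry has $i,j\le D$. Its words contain a separator, so their trees begin with a production $Z\to YZ'$ or $Z\to Z'Y$, where $Z'$ is central. The entry is therefore a sum, over these productions, of terms

$$\psi\cdot\phi_{\gamma\pi}(Z',\,i+|\delta(Y)|,\,j)\qquad\text{or}\qquad\psi\cdot\phi_{\gamma\pi}(Z',\,i,\,j+|\delta(Y)|),$$

respectively. Here $\psi$ is the generating series for the trees of $Y$ with the prescribed separators. All the indices are at most $r$, and $\psi$ depends only on the first $r$ pairs. If $\delta(Y)=0$, then $Y$ generates only non-empty powers of $a$, so $\psi$ has no constant term.

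The border entries thus satisfy a linear system $\xi=U\xi+\xi'$, where $\xi'$ is linear in the entries with $i,j\ge1$. When the border entries are ordered by $i+j$, the constant terms of $U$ form a strictly triangular matrix. Hence $\det(I-U)$ has constant term 1, and solving the system proves the claim.

Now let $\Psi(\pi)$ be a vector with one compartment for each skeleton of length $r$. The compartment for the first $r$ pairs of $\pi$ holds $v(\pi)$, and the others are zero. By the claim, there are matrices $M_\gamma$ with

$$\Psi(\gamma\pi)=M_\gamma\,\sigma(\Psi(\pi))\qquad(|\pi|\ge r).$$

Let $\Lambda$ be the number of entries of $\Psi$, and let $V_q$ be the $\mathbb F$-span of the $\Psi(\pi)$ with $r\le|\pi|\le r+q$. A relation $\Psi(\pi)=\sum\kappa_i\Psi(\pi_i)$ implies $\Psi(\gamma\pi)=\sum\sigma(\kappa_i)\Psi(\gamma\pi_i)$. So $V_{q+1}=V_q$ implies $V_{q+2}=V_{q+1}$, and $V_\Lambda$ contains every $\Psi(\pi)$.

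Let $S_t$ be the start symbol of $H_t$. The given combination vanishes on all words with skeleton $\pi$ exactly when $\sum_t\lambda_t\phi_\pi(S_t,0,0)=0$. For $|\pi|\ge r$ this is a fixed linear condition on $\Psi(\pi)$. It therefore suffices to test the finitely many skeletons of length at most $r+\Lambda$.

The words with one skeleton lie in a bounded language $a^*f_1^*a^*\cdots g_1^*a^*$. Clear denominators, move the negative terms to the other side, and take disjoint unions of grammars. The test on this bounded language is then an instance of the decidable problem quoted above. ∎

### Certificates

**Definition 19** An *$N$-function* is a function on $L(K)$ of the form $w\mapsto\mathrm{tr}_H(d^Nwe^N\diamond)$, where $H$ is a balanced grammar generating only blocks of depth $N$. An *$N$-product* is a function $f(w_1)f'(w_2)f''(w_3)$, where $f,f',f''$ are $N$-functions. The number $n$ is *certified* if, for some $N$, the function $\Phi_n$ is a finite sum of $N$-products with non-negative rational coefficients. ∎

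By Lemma 14, the blocks of depth $N$ are the balanced words of the regular language

$$R_N=d^N\{a,b\}^*\,\#\,(\{a\}\cup\{c_s\mid s\in Q\})^*\,e^N\diamond.$$

So the grammars allowed in Definition 19 can be recognized effectively.

**Lemma 20** There is an uncertified $n$ on which the machine does not halt.

PROOF: If $n$ is certified then $\Phi_n\ge0$, so the machine does not halt on $n$. The set of inputs on which it does not halt is not recursively enumerable. It is therefore enough to show that the certified numbers are recursively enumerable.

The functions $\chi_{L_1}$, $\chi_{L_2}$ and $1$ are $N$-functions, with grammars computable from $n$ and $N$. Indeed, the productions for $E$ and the $P_s$ are unambiguous, and $L(K)$ has the unambiguous grammar

$$K'\to aK'\mid bJ',\qquad J'\to J'a\mid K'c_s\mid J'',\qquad J''\to aJ''\mid\#.$$

Thus $\Phi_n$ is an explicit integer combination of $N$-products.

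Consider a proposed identity as in Definition 19, and list the $N$-functions $f_1,\dots,f_k$ on its two sides. Put $\mathbb V=\mathbf Q^k$, and let $\mathbb K$ be the kernel of $\lambda\mapsto\sum\lambda_tf_t$. The identity says that an explicit element of $\mathbb V\otimes\mathbb V\otimes\mathbb V$ is killed by the tensor cube of this map. Equivalently, that element lies in

$$\mathbb K\otimes\mathbb V\otimes\mathbb V+\mathbb V\otimes\mathbb K\otimes\mathbb V+\mathbb V\otimes\mathbb V\otimes\mathbb K.$$

By Lemma 18 we can enumerate $\mathbb K$. After each new vector, test this membership with $\mathbb K$ replaced by the span of the vectors found so far. The test eventually succeeds exactly when the identity is true. Running it in parallel for all proposed identities enumerates the certified numbers. ∎

### Counting Parse Trees

Fix $n$ as in Lemma 20, and let $H$ be any context-free grammar for the language $L(S)$ of $\mathcal G_n$. The usual conversion to Chomsky normal form does not increase the number of parse trees of any word, so we assume that $H$ is in that form.

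We use Ogden's lemma [14] in the form that its proof gives for trees. There is an $N$ with the following property. If $N$ positions of a word are marked, then any parse tree of it has two nested nodes with the same label, whose yields $z$ and $vzx$ give a factorization $uvzxy$ of the word. Here $z$ contains a marked position, and so do both of $u,v$ or both of $x,y$. Fix this $N$.

**Lemma 21** Let a word of $L(S)$ contain a block $d^Nwe^N\diamond$. Every parse tree of the word in $H$ has a node whose yield is a factor $d^iwe^j$ of that block.

PROOF: Mark the letters $d$ of the block, and consider the word $uv^kzx^ky\in L(S)$ for some $k>N$.

If $x$ and $y$ both contain marked positions, then $x\in d^+$. The pumped word then has a block with at least $k$ letters $d$ and only $N$ letters $e$, which is impossible.

So $u$ and $v$ contain marked positions, and $v\in d^+$. In the pumped word, at least $k$ letters $e$ must lie between $v^k$ and the next $\diamond$. There would be only $N$ if $zx$ contained a $\diamond$, or if $x$ contained no $e$. Hence $vzx$ lies within the block, begins with $d$, contains an $e$, and contains no $\diamond$. ∎

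**Lemma 22** $H$ is exponentially ambiguous.

PROOF: For $\mathbf t=(t_1,\dots,t_k)\in X_n^k$, let $\mathrm{amb}(\mathbf t)\ge1$ be the number of parse trees of the word whose $3k$ blocks have these contents and have depth $N$.

In such a tree, the *anchor* of a block is the highest node whose yield contains the block's $\#$ and no $\diamond$. By Lemma 21 its yield is $d^iwe^j$, with $i,j\le N$. If its non-terminal is $Z$, call $(Z,i,j)$ its *label*. For each label that occurs, define

$$f_{Z,i,j}(w)=\mathrm{tr}_Z(d^iwe^j)\qquad(w\in L(K)).$$

This is an $N$-function. To see this, give $H$ a new start symbol with the right side $d^{N-i}Ze^{N-j}\diamond$, restore the normal form, take the product with a deterministic automaton for $R_N$, and discard useless symbols. These operations preserve the numbers of trees of words in $R_N$. Every word of the resulting grammar can replace the original block in a word of $L(S)$, so it is itself a block.

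Deleting everything below the anchors leaves the *outline* of the tree. Let $\mathcal O_k$ be the finite set of outlines arising from $X_n^k$. For $O\in\mathcal O_k$, let $B_{O,l}$ be the $N$-product formed from the three labels in the $l$'th group. It vanishes outside $X_n$, because every way of filling in the outline gives a word of $L(S)$. All the $B_{O,l}$ belong to one finite set $\mathcal B$ of $N$-products that vanish outside $X_n$, and this set does not depend on $k$.

The parent of an anchor has a $\diamond$ in its yield, and every $\diamond$ belongs to the outline. So filling in new contents does not move the anchors. A parse tree therefore corresponds to exactly one outline together with a choice of subtrees, and

$$\mathrm{amb}(\mathbf t)=\sum_{O\in\mathcal O_k}\ \prod_{l=1}^kB_{O,l}(t_l).\tag{1}$$

Since $n$ is not certified, $\chi_{X_n}=\Phi_n$ is not a non-negative rational combination of $\mathcal B$. These functions span a finite-dimensional space, and all of them vanish outside $X_n$. Choose a finite $F\subseteq X_n$ such that restriction to $F$ is injective on this space. By Farkas' lemma there is a function $\omega:F\to\mathbf Q$ with

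$$\sum_{t\in F}\omega(t)>0,\qquad\sum_{t\in F}\omega(t)B(t)\le0\quad\text{for all }B\in\mathcal B.$$

Scale $\omega$ so that $|\omega(t)|\le1$. Using (1) twice,

$$
\begin{aligned}
\sum_{\mathbf t\in F^k}\mathrm{amb}(\mathbf t)
&=\sum_{O}\prod_{l}\sum_{t\in F}B_{O,l}(t)\\
&\ge\sum_{O}\prod_{l}\sum_{t\in F}(1+\omega(t))\,B_{O,l}(t)\\
&=\sum_{\mathbf t\in F^k}\mathrm{amb}(\mathbf t)\prod_l(1+\omega(t_l))\\
&\ge\Bigl(|F|+\sum_{t\in F}\omega(t)\Bigr)^k.
\end{aligned}
$$

Hence some $\mathbf t\in F^k$ has $\mathrm{amb}(\mathbf t)\ge\bigl(1+|F|^{-1}\sum_t\omega(t)\bigr)^k$. The corresponding word has length $O(k)$, because $F$ and $N$ are fixed. ∎

We can now state the main result.

**Theorem 23** There is an $n$ for which the general grammar $\mathcal G_n$ has the following properties.

1. It is a lattice grammar. Hence every unifiable system has an mgu, and AL-1, in the form of Theorem 8, runs in polynomial time.
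2. Every context-free grammar for its ground language $L(S)$ is exponentially ambiguous.
3. It is undecidable whether two terms of type $K$ have a common instance. In particular the meet is not computable.

PROOF: Take $n$ from Lemma 20. Part (1) follows from Lemma 16 and Theorems 5 and 8. Part (2) is Lemma 22.

For (3), let $x$ and $y$ be variables of types $E$ and $P_{s_0}$. For every $k$, the terms $a^kbx$ and $y$ lie in $\mathcal L(K)$. The productions for $E$ and the $P_s$ do not depend on $n$, so by Lemma 15 these terms have a common instance exactly when the machine halts on $k$. ∎

## Conclusions

Among non-empty languages without the empty word, those with a lattice grammar lie strictly between the unambiguous languages and the context-free languages. They include a language whose inherent ambiguity is exponential, the fastest growth possible, and they omit a language of ambiguity two. The lattice and the learning algorithm of Laird and Gamble extend to this whole class. Their effective meet operation does not. The example computation is therefore essential: with it a most general unifier is found in polynomial time, and without it one cannot in general decide whether a unifier exists.

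Several questions remain open. Our proof does not name a suitable $n$, and a small explicit example would be welcome. We do not know whether a lattice grammar with decidable unifiability can have an inherently ambiguous language. Finally, Theorem 10 gives only a necessary condition for a language to have a lattice grammar, and we have no exact characterization.
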